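# Learning to Reweight Overlapping Data: Near-Optimal Large-Batch Rates for Nonconvex Federated Learning with Unavailable Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients in federated learning (FL) may be absent for up to $\tau$ rounds, stale gradients slow nonconvex optimization from the rate $1/T$ to $\tau/T$. We determine how much of this loss a learned gradient generator can recover. We assume smooth per-sample losses, bounded variance and fresh samples. Our generator reweights the samples of the available clients and is trained on the replies of returning ones. With polynomially large, dimension-independent batches, its squared expected gradient norm after $T$ rounds is of order

$$\frac1T+\frac{\beta\tau}{T}+\sqrt{\frac J\gamma}\Big(\frac\tau T\Big)^{3/2}.$$

Here $J\le\log N$ is the mutual information between a sample and its owner among $N$ clients, and $\beta$ is the fraction of the data on which the available clients hold a share below $\gamma$. Thus staleness is a lower-order cost when $\beta=0$. For $\gamma\le1/4$ and $\beta\le J/\gamma$, this rate, capped at $\tau/T$, is optimal up to logarithms. The lower bound holds in high dimension, for algorithms that query per-sample losses and gradients at polynomially many points without local steps. In the same query model with local steps and full participation, bounded density ratios lower the communication complexity from order $\varepsilon^{-2}$ to $\tilde\Theta(\varepsilon^{-4/3})$.

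## 1 Introduction

Federated learning trains one model on data that stay with many clients (McMahan et al., 2017). The server does not control who is online, and availability is often correlated with the data. Averaging the updates that happen to arrive therefore optimizes the wrong objective.

A standard remedy is to reuse the last gradient of each absent client (Gu et al., 2021). The LOGIT framework (Anonymous) proposes to *learn* the missing gradient from the client's history and the information of those present. Its analysis assumes that the generator learns at the statistical rate of i.i.d. regression, and its bound retains an approximation error that need not vanish. This leaves the underlying question open. Can a generator, trained along the trajectory that it steers, give a provably better rate than stale gradients, and what is the best such rate?

We answer this question using a fact that the usual oracle model discards: all clients average the same loss, over different distributions. Where these distributions overlap, a missing gradient is a weighted average of per-sample gradients of the available clients. The weights form an unknown function on the data space, but only their effect on the gradients along the trajectory matters. Every detected prediction error can be turned into a decrease of one cross-entropy, which can fall by at most $\log N$ in total. Under full overlap, the average relative error over $R$ such checks is therefore of order $R^{-1/2}$, in any dimension.

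**Contributions.** All results concern the population objective, with smooth per-sample losses, bounded variance and fresh samples.

- We give a generator that handles every fixed schedule in which each client appears once in any $\tau$ rounds. It needs no learnability assumption and has no error floor. With large batches it attains the rate in the abstract (Theorem 1).
- We prove that this rate is optimal up to logarithms, jointly in $T,\tau,\beta,\gamma$ and $J$, in the parameter range and query model stated above (Theorem 2).
- When one client is always online, we give upper and lower bounds for *every* collection of client distributions, in terms of total variation and uncovered mass. For large batches they match up to logarithms when the density ratio on the overlap is polynomially bounded (Theorem 3).
- Methods that see only the clients' exact mean gradients remain at $\tilde\Omega(\tau/T)$, even under full overlap (Proposition 4). With local steps and bounded density ratios, reweighting needs $\tilde\Theta(\varepsilon^{-4/3})$ communication rounds (Corollary 5).

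## 2 Related Work

**Federated learning.** Heterogeneity is usually measured by differences between the clients' gradients or Hessians (Arjevani & Shamir, 2015; Karimireddy et al., 2020). At any fixed positive level of these differences, zero-respecting nonconvex algorithms need order $\varepsilon^{-2}$ rounds (Patel et al., 2022). The closest optimization methods use a fixed proxy objective and replace the smoothness constant by the proxy's Hessian dissimilarity (Chayti & Karimireddy, 2022; Woodworth et al., 2023). Our proxy improves during training, which changes the exponent.

**Client availability.** Existing methods cache updates (Gu et al., 2021), estimate participation weights (Wang & Ji, 2024), or express an absent client's gradient through those of other clients (Zhang et al., 2026). Tyurin (2025) gives tight complexities for arbitrary worker speeds and unrelated objectives. Tyurin (2026) shows that gradient and Hessian similarity do not remove the cost of slow workers when noise dominates. Our gain concerns the other regime, in which rounds are the bottleneck.

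**Learning to reweight.** Overlap and inverse propensity weighting come from Rosenbaum & Rubin (1983). Correcting a model by multiplicative updates and charging its errors to a relative entropy is a known argument in private query release (Hardt & Rothblum, 2010) and statistical query learning (Feldman, 2017). Related auditing ideas underlie multicalibration (Hébert-Johnson et al., 2018), and Ren et al. (2018) reweight samples by gradient alignment. We also borrow the Prod update (Cesa-Bianchi et al., 2007), recursive momentum (Cutkosky & Orabona, 2019), and the idea of chain-like hard functions (Carmon et al., 2020). What we add is one generator shared across all availability patterns, the exponent $3/2$, and the matching lower bounds.

## 3 Proposed Methodology

### 3.1 Preliminaries

Client $n\in[N]$ draws fresh samples from a distribution $D_n$. With $D=\frac1N\sum_nD_n$, the objective is

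$$f(x)=\frac1N\sum_{n=1}^NF_n(x)=\mathbb E_{z\sim D}\,\ell(x;z),\qquad F_n(x)=\mathbb E_{z\sim D_n}\ell(x;z),\qquad x\in\mathbb R^d.$$

Losses and their gradients are measurable and integrable. The available sets $\mathcal A_1,\dots,\mathcal A_T$ are fixed in advance and unknown to the server. They may depend on the distributions.

Draw $n$ uniformly and then $z\sim D_n$. Let $\pi(n\mid z)$ be the posterior probability that $z$ came from client $n$, and put $\pi(A\mid z)=\sum_{n\in A}\pi(n\mid z)$. The mutual information $I(n;z)$ is at most $\log N$.

We write $\hat{\mathbb E}_n$ for an average over $m$ fresh samples of client $n$, and $\Pi_s$ for projection onto the centered Euclidean ball of radius $s$. The symbols $C,\lesssim,\gtrsim$ involve only absolute constants.

### 3.2 The Reweighting Generator

The generator is a classifier $\hat\pi(n\mid z)$, initially uniform. A *step* is a triple $(A,x,y)$ consisting of an available set, an iterate and an anchor, with $\|x-y\|\le r$ for a fixed radius $r$. Let $L$ be the smoothness constant and $\gamma\in(0,1]$ a threshold. For a step, define

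$$u(z)=\frac{\nabla\ell(x;z)-\nabla\ell(y;z)}{Lr},\qquad q(z)=\hat\pi(A\mid z),\qquad w(z)=\frac1{\max\{q(z),\gamma/2\}}.$$

**Gradient generation.** The available clients estimate $\mathbb E_Du=(\nabla f(x)-\nabla f(y))/(Lr)$ by

$$\hat u=\frac1N\sum_{n\in A}\hat{\mathbb E}_n[wu].\tag{1}$$

**Training signal.** Let $\bar u=(u,\mathbb 1\{q<\gamma/2\})\in\mathbb R^{d+1}$. To *audit* a past step, the server collects one term of

$$\hat e=\frac1N\sum_{n=1}^N\hat{\mathbb E}_n\big[(\mathbb 1\{n\in A\}-q)\,w\,\bar u\big]\tag{2}$$

from each client when it next appears. The last coordinate detects data that the classifier wrongly regards as uncovered.

**Parameter update.** The audit changes the classifier to

$$\hat\pi^{+}(n\mid z)\propto\hat\pi(n\mid z)\,e^{\mathbb 1\{n\in A\}\zeta(z)},\qquad\zeta(z)=\frac\gamma8\,w(z)\,\langle\bar u(z),\Pi_2\hat e\rangle.\tag{3}$$

The classifier is stored as the list of records $(A,x,y,\Pi_2\hat e)$. After $k$ audits, a client evaluates it on a sample using $2k$ gradient computations. It uploads $O(d)$ numbers per round and never uploads a sample.

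### 3.3 FL Protocol

---

**Algorithm 1** Gradient generation by learned reweighting

**Require:** $x_0$, $T\ge2\tau$, step length $\eta$, threshold $\gamma$, batch size $m$.

Set $x=x_0$, $r=\tau\eta$, $R=\lfloor T/(2\tau)\rfloor$, $\alpha=\min\{1,Lr/\sigma\}$ and $\alpha_k=\max\{\alpha,1/k\}$.

For $k=1,\dots,R$:

1. **Collect ($\tau$ rounds).** Put $y_k=x$. Using each client's first appearance, form
$$a_k=(1-\alpha_k)a_{k-1}+\frac1N\sum_n\hat{\mathbb E}_n\big[\nabla\ell(y_k;z)-(1-\alpha_k)\nabla\ell(y_{k-1};z)\big].$$
If $k\ge2$, also audit a uniformly random step of epoch $k-1$ and apply (3).
2. **Move ($\tau$ rounds).** In round $t$, compute (1) for the step $(\mathcal A_t,x,y_k)$. Set $g=a_k+Lr\,\Pi_1\hat u$ and $x\leftarrow x-\eta g/\|g\|$, with $0/0=0$.

**Output:** the iterate $\hat x$ of a uniformly random step.

---

Since $\alpha_1=1$, the values $a_0$ and $y_0$ are not needed.

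## 4 Convergence Analysis

**Assumption 1.** Each $\nabla\ell(\cdot;z)$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** For all $x$, $\frac1N\sum_n\mathbb E_{D_n}\|\nabla\ell(x;z)-\nabla F_n(x)\|^2\le\sigma^2$.

**Assumption 3.** Every client is available at least once in any $\tau$ consecutive rounds.

**Assumption 4.** We have $I(n;z)\le J$ and $\frac1T\sum_t\Pr_{z\sim D}[\pi(\mathcal A_t\mid z)<\gamma]\le\beta$.

Assumption 4 always holds with $J=\log N$ and $\beta=1$. Under label skew, it holds with $\beta=0$ if the available clients always own a $\gamma$-fraction of each class.

For $\delta\in(0,1]$, define

$$\mathcal B(\delta)=\frac{L\Delta(1+\tau\delta)}T+\Big(\frac{\sigma L\Delta\tau}{NmT}\Big)^{2/3}+\frac{\sigma^2\tau}{NmT},$$

$$\eta(\delta)=\min\Big\{\sqrt{\frac{\Delta}{LT(1+\tau\delta)}},\ \Big(\frac{\Delta^2Nm}{\sigma L\tau T^2}\Big)^{1/3}\Big\}.$$

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with $\eta=\eta(\delta)$ satisfies $(\mathbb E\|\nabla f(\hat x)\|)^2\lesssim\mathcal B(\delta)$, where*

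$$\delta=\min\Big\{1,\ \beta+\sqrt{\frac{J\tau}{\gamma T}}+\frac1{\gamma\sqrt{Nm}}\Big\}.$$

*In particular, if $Nm\ge\tau^2/\gamma^2+\tau\sigma^2/(L\Delta)+\tau\sigma\sqrt{T/(L\Delta)}$, then*

$$(\mathbb E\|\nabla f(\hat x)\|)^2\lesssim\mathcal R:=L\Delta\Big(\frac1T+\frac\tau T\min\Big\{1,\ \beta+\sqrt{\frac{J\tau}{\gamma T}}\Big\}\Big).\tag{4}$$

The first bound tends to zero for every fixed batch size. If $\beta=0$ and $T\ge\tau^3J/\gamma$, then (4) is the rate of gradient descent with all clients present. The proof is in Appendix A.1.

For lower bounds we use the following model. A *$Q$-query algorithm* may ask available clients for $\ell(x;z)$ and $\nabla\ell(x;z)$ on any finite number of new or old samples, using at most $Q$ distinct points $x$ in total. It sees every individual reply, but has no other access to the samples. It may be randomized and computationally unbounded. It is *one-stage* if it chooses the queries of a round before seeing that round's replies, so that it takes no local steps. Algorithm 1 is one-stage with $Q\le T$.

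**Theorem 2.** *Let $Q\ge T\ge\tau\ge2$, $0<\gamma\le1/4$, $J>0$ and $0\le\beta\le\min\{1,J/\gamma\}$. There are $N$, $d$ and a schedule such that every one-stage $Q$-query algorithm, on some instance satisfying Assumptions 1–4, has*

$$\|\nabla f(\hat x)\|^2\gtrsim\mathcal R/\log^{3/2}Q$$

*with probability at least $1/2$. The instance has $\sigma^2\lesssim L\Delta\,\alpha_0^{-1}\log(Q/\alpha_0)$, where $\alpha_0=\frac12\min\{1,\sqrt{J/\gamma}\}$.*

Thus every term of (4) is necessary, even when the schedule is known and batches are arbitrarily large. The proof is in Appendix A.2.

Now suppose that client 1 is always available. It could be a data source held by the server. Let $\rho$ be the density with respect to $D_1$ of the absolutely continuous part of $D$, and put

$$\nu=\mathrm{TV}(D,D_1),\qquad\beta_\Lambda=1-\mathbb E_{D_1}\min\{\rho,\Lambda\}.$$

Then $\beta_\infty$ is the mass of the part of $D$ that is singular to $D_1$.

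**Theorem 3 (Special case).** *Let $D_1,\dots,D_N$ be arbitrary distributions with $\nu>0$.*

*(a) Suppose that Assumptions 1–3 hold, $T\ge2\tau$, and client 1 is always available. For every $\Lambda\ge1$, Algorithm 1 with the generator of Appendix A.3 and $\eta=\eta(\delta)$ satisfies $(\mathbb E\|\nabla f(\hat x)\|)^2\lesssim\mathcal B(\delta)$, where*

$$\delta=\min\Big\{1,\ \beta_\Lambda+\nu\sqrt{\frac{\tau\log(e\Lambda/\nu)}T}+\frac\Lambda{\sqrt m}\Big\}.$$

*Here $\nu$ may be replaced by any upper bound in $(0,1]$.*

*(b) Let $Q\ge T\ge\tau\ge2$, and let the other clients appear in every $\tau$-th round. Allow the loss to use auxiliary randomness, drawn with each sample from a law common to all clients. In sufficiently high dimension, every one-stage $Q$-query algorithm, on some such loss satisfying Assumption 1 with finite $\sigma$, has with probability at least $1/2$*

$$\|\nabla f(\hat x)\|^2\gtrsim\frac{L\Delta}{\log^{3/2}Q}\Big(\frac1T+\beta_\infty\frac\tau T+\nu\Big(\frac\tau T\Big)^{3/2}\Big).$$

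If $\rho\le\Lambda$, then $\beta_\Lambda=\beta_\infty$, and for large batches the two parts agree up to logarithms in $Q$ and $\Lambda/\nu$. Singular mass costs $\tau/T$, while the remaining heterogeneity costs $(\tau/T)^{3/2}$. The proof is in Appendix A.3.

## 5 Comparison with Baselines

The gain in (4) requires information beyond the clients' mean gradients.

**Proposition 4.** *Let $Q\ge T\ge\tau\ge2$. Consider an algorithm that queries only the exact values $F_n$ and $\nabla F_n$ of available clients, at no more than $Q$ points, with local steps allowed. In sufficiently high dimension, there is a two-client instance satisfying Assumptions 1–4 with $\gamma=1/4$, $\beta=0$ and $J=\log2$ on which, with probability at least $1/2$,*

$$\|\nabla f(\hat x)\|^2\gtrsim\frac{L\Delta\tau}{T\log Q}.$$

This covers the full-batch forms of FedAvg, MIFA, SCAFFOLD and LOGIT, whatever network LOGIT uses as its generator.

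Our last result concerns the usual setting in which all clients take part in every communication round and may take local steps in between.

**Corollary 5.** *Under Assumptions 1 and 2, suppose that $D\le\Lambda D_1$ as measures and $\mathrm{TV}(D,D_1)\le\nu\in(0,1]$. Then $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ can be reached with polynomially many gradient evaluations and*

$$O\Big(1+\big(\nu\sqrt{\log(e\Lambda/\nu)}\;L\Delta/\varepsilon^2\big)^{2/3}\Big)$$

*communication rounds. Conversely, fix $L,\Delta,\sigma>0$. In high dimension, every $\mathrm{poly}(1/\varepsilon)$-query algorithm needs $\tilde\Omega(\varepsilon^{-4/3})$ rounds, already for two clients whose density ratio lies in $[1/3,3]$.*

Both results are proved in Appendix A.4.

## 6 Conclusion

On the part of the data that available clients cover, a learned generator improves the large-batch cost of staleness from $\tau/T$ to $(\tau/T)^{3/2}$, and this exponent is optimal in our query model. The method relies on fresh samples, since disjoint finite datasets do not overlap. It also spends $O(T/\tau)$ gradient evaluations per sample. We do not prove that the batch-size terms of Theorem 1 are optimal, and our hard instances have exponential dimension.

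## A Appendix

### A.1 Proof of Theorem 1

Write $\overline{\mathbb E}$ for expectation followed by averaging over the $R\tau\ge T/4$ steps. Assumption 1 gives $\|u\|\le1$ and $\|\bar u\|^2\le2$.

**Lemma 6.** *Suppose that a generator satisfies $\overline{\mathbb E}\|\Pi_1\hat u-\mathbb E_Du\|\le12\delta$, where $(Nm)^{-1/2}\le\delta\le1$. Then Algorithm 1 with $\eta=\eta(\delta)$ has $(\mathbb E\|\nabla f(\hat x)\|)^2\lesssim\mathcal B(\delta)$.*

*Proof.* We have $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. Applying smoothness to every step and telescoping gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{4\Delta}{\eta T}+\frac{L\eta}2+24Lr\delta+\frac2R\sum_k\mathbb E\|\epsilon_k\|,\qquad\epsilon_k=a_k-\nabla f(y_k).$$

The anchor error obeys

$$\epsilon_k=(1-\alpha_k)\epsilon_{k-1}+\alpha_k\xi_k+(1-\alpha_k)\xi_k'.$$

Here $\xi_k$ is the sampling error of the gradient at $y_k$, and $\xi_k'$ is that of the gradient difference between $y_k$ and $y_{k-1}$. Both are martingale differences. Their second moments are at most $\sigma^2/(Nm)$ and $L^2r^2/(Nm)$.

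Split $\epsilon_k$ into the parts driven by $\xi$ and by $\xi'$. The first has second moment at most $\alpha_k\sigma^2/(Nm)$, by induction from $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$. The second has second moment at most $L^2r^2/(\alpha Nm)$, by summing a geometric series. Hence

$$\frac1R\sum_k\mathbb E\|\epsilon_k\|\le\frac{2\sigma/\sqrt R+\sigma\sqrt\alpha+Lr/\sqrt\alpha}{\sqrt{Nm}}\le\frac{2\sigma/\sqrt R+2\sqrt{\sigma Lr}+2Lr}{\sqrt{Nm}}.$$

Using $r=\tau\eta$ and $(Nm)^{-1/2}\le\delta$, we obtain

$$\mathbb E\|\nabla f(\hat x)\|\lesssim\frac\Delta{\eta T}+L\eta(1+\tau\delta)+\sqrt{\frac{\sigma L\tau\eta}{Nm}}+\sigma\sqrt{\frac\tau{NmT}}.$$

Substituting $\eta(\delta)$ finishes the proof. ∎

**Lemma 7.** *The generator (1)–(3) satisfies the hypothesis of Lemma 6 with the $\delta$ of Theorem 1.*

*Proof.* Put $c=\gamma/2$. For a step, let $p(z)=\pi(A\mid z)$ and

$$e=\mathbb E_D[(p-q)w\bar u]=(e',e'')\in\mathbb R^d\times\mathbb R.$$

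An audit of this step has conditional mean $\mathbb E\hat e=e$ and variance $\mathbb E\|\hat e-e\|^2\le2/(c^2Nm)$.

*The residual controls the bias.* The conditional bias of $\hat u$ is

$$\mathbb E_D[(pw-1)u]=e'-\mathbb E_D[(1-qw)u],$$

and $0\le1-qw\le\mathbb 1\{q<c\}$. On the event $\{q<c\}$, the quantity $(p-q)w$ is at least $1$ if $p\ge\gamma$, and at least $-1$ otherwise. Therefore $e''\ge\Pr[q<c]-2\Pr[p<\gamma]$. It follows that the bias has norm at most $\sqrt2\|e\|+2\Pr[p<\gamma]$.

The variance of $\hat u$ is at most $1/(c^2Nm)$, and the steps occupy at least a quarter of the rounds. Thus

$$\overline{\mathbb E}\|\hat u-\mathbb E_Du\|\le\sqrt2\,\overline{\mathbb E}\|e\|+8\beta+\frac2{\gamma\sqrt{Nm}}.\tag{5}$$

*Residuals decrease the cross-entropy.* Let $\Phi=-\mathbb E_{n,z}\log\hat\pi(n\mid z)$. It starts at $\log N$. It is never below the conditional entropy of $n$ given $z$, which is at least $\log N-J$.

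Write $b=\Pi_2\hat e$. In (3) we have $|\zeta|\le\frac14\cdot\sqrt2\cdot2<1$. So the logarithm of the normalizing factor satisfies $\log(1+q(e^\zeta-1))\le q\zeta+q\zeta^2$. Since $qw^2\le1/c$,

$$\Phi-\Phi^+\ge\mathbb E_D[(p-q)\zeta]-\mathbb E_D[q\zeta^2]\ge\frac c8\big(2\langle e,b\rangle-\|b\|^2\big).$$

Let $\mathcal H(e)=\max_{\|b'\|\le2}(2\langle e,b'\rangle-\|b'\|^2)$. This is a convex increasing function of $\|e\|$, and it equals $\|e\|^2$ when $\|e\|\le2$. Its gradient $2\Pi_2e$ is $2$-Lipschitz, so

$$\mathcal H(e)\le\mathcal H(\hat e)+2\langle b,e-\hat e\rangle+\|e-\hat e\|^2=2\langle e,b\rangle-\|b\|^2+\|e-\hat e\|^2.$$

For the analysis, add an audit after the last epoch. Each audited step is uniform within its epoch, so telescoping $\Phi$ gives

$$\overline{\mathbb E}\,\mathcal H(e)\le s:=\frac{16J}{\gamma R}+\frac8{\gamma^2Nm}.$$

If $s\le4$, Jensen's inequality gives $\overline{\mathbb E}\|e\|\le\sqrt s$. Projection by $\Pi_1$ does not increase the error in (5) and makes it at most $2$, which also covers the case $s>4$. In both cases,

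$$\overline{\mathbb E}\|\Pi_1\hat u-\mathbb E_Du\|\le\min\Big\{2,\ 8\beta+\sqrt{2s}+\frac2{\gamma\sqrt{Nm}}\Big\}\le12\delta.\qquad∎$$

The two lemmas prove the first claim of Theorem 1. Under the stated batch condition, every term of $\mathcal B(\delta)$ involving $m$ is at most $L\Delta/T$. This gives (4). ∎

### A.2 Proof of Theorem 2

We hide a path of length $K$ in a binary tree. A bounded change of the data distribution can bias all $K$ nodes of the path by order $K^{-1/2}$ each, and finding a stationary point will require following this bias to the end.

**The functions.** Let $V$ be the nodes at depths $1,\dots,K$ of a complete binary tree, and let $x\in\mathbb R^V$. The root carries the constant value $20$. Write $|v|$ for the depth of $v$, and $u\preceq v$ if $u\in V$ is $v$ or an ancestor of $v$.

Fix a nondecreasing $C^2$ function $\varphi$ that vanishes on $(-\infty,1]$, has slope $1000$ on $[2,18]$, and is constant on $[19,\infty)$. Put $\chi(s)=(1-s)_+^3$. For $W\ge20000$, define

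$$g(x)=\frac12\|x\|^2-\frac16\sum_{v\in V}x_{\mathrm{parent}(v)}x_v,\qquad d_v(x)=\sum_{u\in V:\,|u|\le|v|}\big(x_u-20\cdot\mathbb 1\{u\preceq v\}\big)^2,$$

$$\psi_v(x)=\varphi(x_v)\,\chi(d_v(x)/W),\qquad\Psi_h=\sum_{v\in V}h_v\psi_v.$$

The Hessian of $g$ has spectrum in $[1/2,3/2]$, and $\|\nabla g(0)\|\le5$. Hence $g\ge-25$.

Call $v$ *active* at $x$ if $x_v>1$ and $d_v(x)<W$. Otherwise $\psi_v$ and its first two derivatives vanish at $x$.

**Lemma 8.** *At most $K+W$ nodes are active at any point. If $|h_v|\le1$ and $|\sum_{u\preceq v}h_u|\le2W$ for all $v$, then $\|\nabla\Psi_h\|\lesssim\sqrt W$ and $\|\nabla^2\Psi_h\|\lesssim1$ everywhere.*

*Proof.* Fix $x$. If no node is active, there is nothing to prove. Otherwise let $v^*$ be a deepest active node. Call $v$ *regular* if $v\preceq v^*$ and $x_v\ge19$. Call it *exceptional* if it is not regular and is either active or an ancestor of $v^*$. Each exceptional node contributes at least $1$ to $d_{v^*}<W$, so there are fewer than $W$ of them. This proves the first claim.

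Put $\chi_v=\chi(d_v/W)$. Since $\|\nabla d_v\|=2\sqrt{d_v}$ and $\|\nabla^2d_v\|=2$, we have $\|\nabla\chi_v\|\lesssim W^{-1/2}$ and $\|\nabla^2\chi_v\|\lesssim W^{-1}$.

Consider the exceptional terms of $\Psi_h$. Their gradient consists of $\sum h_v\varphi'(x_v)\chi_v\mathbf e_v$ and $\sum h_v\varphi(x_v)\nabla\chi_v$, each of norm $O(\sqrt W)$. Their Hessian consists of:

- a bounded diagonal matrix;
- the matrix $\sum h_v\varphi'(x_v)\mathbf e_v\nabla\chi_v^\top$ and its transpose, each of bounded Frobenius norm;
- the matrix $\sum h_v\varphi(x_v)\nabla^2\chi_v$, of bounded norm.

At a regular node, $\varphi$ equals its maximum and $\varphi'=\varphi''=0$. Adding the terms $h_v\chi_v$ of the exceptional ancestors changes the gradient by $O(\sqrt W)$ and the Hessian by $O(1)$. It therefore suffices to bound the derivatives of $\sum_{v\preceq v^*}h_v\chi_v$.

Index these nodes by their depth $i$. Let $P_i$ project onto depths at most $i$, and let $y=P_{|v^*|}(x-20\cdot\mathbb 1\{\cdot\preceq v^*\})$. Then $d_i=\|P_iy\|^2<W$. With $\chi_i',\chi_i''$ evaluated at $d_i/W$, the gradient and Hessian are

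$$\frac2WEy\qquad\text{and}\qquad\frac2WE+\frac4{W^2}\sum_ih_i\chi_i''P_iyy^\top P_i,\qquad\text{where }E=\sum_ih_i\chi_i'P_i.$$

On any interval of depths, Abel summation gives

$$\Big|\sum_ih_is_i\Big|\le4W\Big(\max_i|s_i|+\sum_i|s_{i+1}-s_i|\Big).$$

The sequences $\chi_i'$ and $\chi_i''$ are bounded and monotone. So the diagonal matrix $E$ has norm $O(W)$. For a unit vector $a$, the sequence $\langle a,P_iy\rangle$ has maximum modulus and total variation at most $\sqrt W$, by Cauchy–Schwarz. Hence $|\sum_ih_i\chi_i''\langle a,P_iy\rangle^2|\lesssim W^2$. Both bounds follow. ∎

**Lemma 9.** *Let $v_1,\dots,v_K$ be a path from depth $1$ to a leaf, and let $G=g-\sum_ic_i\psi_{v_i}$ with $c_i\in[1,3]$. Then $G(0)-\inf G\lesssim K$. If $\|\nabla G(x)\|\le1/2$, then $v_K$ is active at $x$.*

*Proof.* The first claim holds because $G(0)=0$, $g\ge-25$, and $\varphi$ is bounded.

Let $x^*$ equal $20$ on the path and $0$ elsewhere. Put $y=x-x^*$ and $d_i=d_{v_i}(x)$. Differentiation gives

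$$\partial_vG=x_v-\frac16\sum_{u\sim v}x_u+\lambda_{|v|}y_v-U_v,\qquad\lambda_i=\frac2W\sum_{k\ge i}c_k\varphi(x_{v_k})\,|\chi'(d_k/W)|,\tag{6}$$

where $u\sim v$ denotes adjacency in the tree. Here $U_{v_i}=c_i\varphi'(x_{v_i})\chi(d_i/W)\ge0$, and $U_v=0$ off the path. Note that $U_v>0$ implies $y_v<0$, so $|(1+\lambda_{|v|})y_v-U_v|\ge(1+\lambda_{|v|})|y_v|$.

Let $Y_i$ be the norm of the depth-$i$ block of $y$, with $Y_0=Y_{K+1}=0$. Each such block of $\nabla g(x^*)$ has norm at most $21$. Adjacency between consecutive depths has norm $\sqrt2$. So (6) yields

$$(1+\lambda_i)Y_i\le\frac{\sqrt2}6(Y_{i-1}+Y_{i+1})+22.$$

Taking the maximum over $i$ gives $\max_iY_i\le44$, and then $Y_i\le44/(1+\lambda_i)$.

If the smallest coordinate $\mu$ of $x$ is negative, (6) gives $\mu\ge\mu/2-1/2$. Thus every coordinate is at least $-1$.

We show by induction on $j$ that $d_j\le W/5$ and $x_{v_j}\ge18$. Suppose this holds at all smaller depths. We have $\varphi(18)\ge16000$ and $|\chi'|\ge1$ on $[0,1/5]$. Hence $\lambda_i\ge32000(j-i)/W$ for $i\le j$, and

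$$d_j=\sum_{i\le j}Y_i^2\le44^2\sum_{k\ge0}\Big(1+\frac{32000k}W\Big)^{-2}\le44^2\Big(1+\frac W{32000}\Big)\le\frac W5.$$

In particular $\chi(d_j/W)\ge1/2$. The parent of $v_j$ has value at least $18$, so (6) gives

$$(1+\lambda_j)x_{v_j}\ge\frac{18-2}6-\frac12+20\lambda_j+U_{v_j}.$$

Thus $x_{v_j}\ge2$. If $x_{v_j}<18$, then $U_{v_j}\ge500$, and the same inequality gives $x_{v_j}\ge20$, a contradiction. ∎

**Planted models.** Fix a *background law*, either a uniform sign or the constant $0$. Give each client a law for a vector $H\in[-1,1]^K$. Given a path, a sample is an array $\xi\in\mathbb R^V$ that equals $H$ along the path and has independent background entries elsewhere. Define the stopped array

$$h_v=\xi_v\cdot\mathbb 1\Big\{\Big|\sum_{u\preceq v'}\xi_u\Big|<W\text{ for every proper ancestor }v'\text{ of }v\Big\}.$$

It satisfies the hypothesis of Lemma 8.

Take $K=S\kappa$ with $\kappa=\lceil C\log Q\rceil$, and cut the depths into $S$ consecutive *segments* of length $\kappa$. Each client has a possibly empty set of *blind* segments. On these, the entries of $H$ are i.i.d. background variables, independent of its other entries.

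Cut the rounds into at most $S-1$ consecutive *windows*. The schedule is *hiding* if every client available in window $j$ is blind on segment $j$. For one-stage algorithms, the last round of each window is exempt from this requirement.

**Lemma 10.** *Let $S\le6Q$ and $20000\le W\le K+20000$, and let the schedule be hiding. Suppose that, under the mixture of the clients,*

$$\mathbb EH_i=\theta>0\ \text{ for all }i,\qquad\Pr\big[\max_i|H_1+\dots+H_i|\ge W\big]\le\theta/2.$$

*Then there is a loss satisfying Assumptions 1 and 2, with $x_0=0$ and $\sigma^2\lesssim L\Delta W\Pr[h\ne0]/(\theta K)$, that has the following property. Every $Q$-query algorithm, for some path, has $\|\nabla f(\hat x)\|^2\gtrsim L\Delta\theta/K$ with probability at least $1/2$.*

*Proof.* Set

$$\ell(x;\xi)=a\Big[\frac\theta2g(x/s)-\Psi_h(x/s)\Big].$$

Off the path, $\xi_v$ is centered and independent of its ancestors, so $\mathbb Eh_v=0$. On the path, $\mathbb Eh_v\in[\theta/2,3\theta/2]$. Hence $f(x)=\frac{a\theta}2G(x/s)$ with $G$ as in Lemma 9.

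Choose $a=\Delta/(C\theta K)$ and $s^2=Ca/L$. Lemmas 8 and 9 give Assumptions 1 and 2 with the stated variance. They also give $\|\nabla f(x)\|^2\ge(a\theta/(4s))^2\gtrsim L\Delta\theta/K$ whenever $v_K$ is inactive at $x/s$.

It remains to show that $v_K$ is unlikely to be active at the output. Choose the path uniformly. Independently, draw the algorithm's randomness and, for every potential sample, a vector $H$ and a full background array. The true run overwrites the background by $H$ at the path's nodes outside the client's blind segments.

For $1\le j\le S$, let *run $j$* overwrite only within the first $j-1$ segments. It depends on the path only through the first $(j-1)\kappa$ nodes. Say that it *fails* if one of its queries or its output has an active node in the subtree rooted at $v_{j\kappa}$. Given run $j$, this root is uniform among $2^\kappa$ candidates. So the probability that some run fails is at most

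$$S(Q+1)(K+W)2^{-\kappa}\le1/2$$

when the constant in $\kappa$ is large enough.

Suppose no run fails, and regard the output as a query in window $S$. We claim that the true run and run $j$ make the same queries through window $j$. A reply depends only on the entries of $\xi$ at active nodes and their ancestors.

By induction, the true queries before window $j$ are those of run $j-1$. They involve path entries only in the first $j-1$ segments. So the true run and run $j$ agree on all queries and replies before window $j$.

Within window $j$, as long as the two runs agree, a query involves path entries only in the first $j$ segments. A client blind on segment $j$ therefore gives the same reply in both runs. Replies in an exempt round arrive too late to affect this window's queries. This proves the claim.

For $j=S$, the claim shows that $v_K$ is inactive at the true output. Averaging over paths finishes the proof. ∎

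**Two elementary facts.** The *$\alpha$-tilt* of the uniform law on $\{\pm1\}^k$ has density $1+\alpha\,\mathrm{sgn}(\sum_iH_i)$. Under it, each coordinate has mean

$$\frac\alpha k\,\mathbb E_{\rm unif}\Big|\sum_iH_i\Big|\ge\frac\alpha{\sqrt{3k}},\tag{7}$$

by the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$.

Next, $W=K+20000$ is always admissible in Lemma 10. If $H$ has density at most $2^B$ with respect to uniform signs, Hoeffding's maximal inequality bounds the stopping probability by $2^{B+1}e^{-W^2/(2K)}$. In that case we may take

$$W\lesssim\sqrt{K(B+\log(e/\theta))}.\tag{8}$$

**Proof of Theorem 2.** We give an instance for each of the three terms and use the one whose term is largest. Put $M=\lfloor1/(2\gamma)\rfloor\ge\max\{2,1/(4\gamma)\}$ and $S_0=\lceil T/\tau\rceil+1\le3T/\tau$. Likelihood ratios between clients depend only on $H$. We use $I(n;z)\le\frac1N\sum_n\mathrm{KL}(D_n\|D')$, which holds for any reference law $D'$.

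*The term $1/T$.* Let all clients be always available, with zero background and $H\equiv(1,\dots,1)$. Use windows of one round and $S=T+1$. Then $\theta=1$ and $\sigma=0$. Lemma 10 gives $L\Delta/(T\kappa)$.

*The term $\beta\tau/T$.* Take $M$ clients, zero background, windows of $\tau$ rounds and $S=S_0$. Client 1 has $H=0$. The others have $H=(1,\dots,1)$ with probability $\beta/8$, and $H=0$ otherwise. Only client 1 is available, except in every $\tau$-th round, when all are.

We have $\pi(1\mid H=0)\ge1/M\ge\gamma$, so the uncovered mass is at most $\beta$. With reference law $D_2$,

$$I(n;z)\le-M^{-1}\log(1-\beta/8)\le\gamma\beta\le J.$$

Since $\theta\ge\beta/16$, Lemma 10 gives $L\Delta\beta\tau/(T\kappa)$, with $\sigma^2\lesssim L\Delta$.

*The remaining term.* Put $\omega=J/\gamma$, $B=\max\{1,\min\{\lfloor\omega\rfloor,S_0\}\}$ and $S=B\lceil S_0/B\rceil\le2S_0$. Group the segments into $B$ equal blocks, and use uniform background signs.

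The clients are the tuples $n\in[M]^B$. For client $n$, the blocks of $H$ are independent. Block $b$ is uniform if $n_b=1$ and $\alpha_0$-tilted otherwise. Windows have $\tau$ rounds. If segment $j$ lies in block $b$, the available set in window $j$ is $A=\{n:n_b=1\}$, except that all clients appear in every $\tau$-th round. This schedule is hiding and satisfies Assumption 3.

The posterior factorizes over blocks, so

$$\pi(A\mid z)\ge\frac1{1+(M-1)(1+\alpha_0)}\ge\frac1{2M}\ge\gamma.$$

Taking the fully tilted law as the reference gives

$$I(n;z)\le-\frac B{2M}\log(1-\alpha_0^2)\le4\gamma B\alpha_0^2\le J.$$

By (7), $\theta\gtrsim\alpha_0\sqrt{B/K}$. Also $\alpha_0^2B\ge\min\{\omega,S_0\}/8$. Therefore

$$\frac\theta K\gtrsim\frac1{\kappa^{3/2}}\cdot\frac\tau T\min\Big\{1,\sqrt{\frac{J\tau}{\gamma T}}\Big\}.$$

Finally, (8) gives $W/(\theta K)\lesssim\alpha_0^{-1}\log(Q/\alpha_0)$, which is the claimed variance bound. ∎

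### A.3 Proof of Theorem 3

**Part (a).** Use the weights $w=1+w^+-w^-$, where initially $w^\pm\equiv\nu$, and generate $\hat u=\hat{\mathbb E}_1[wu]$. Audit a step by forming

$$\hat e=\frac1N\sum_n\hat{\mathbb E}_n[u]-\hat{\mathbb E}_1[wu],\qquad\zeta(z)=\langle u(z),\hat e/\|\hat e\|\rangle\in[-1,1],$$

and update $w^\pm\leftarrow\min\{\Lambda,\,w^\pm(1\pm\lambda\zeta)\}$. With $\mathcal L=\log(e\Lambda/\nu)$, take $\lambda=\sqrt{\mathcal L/R}$ if $R\ge4\mathcal L$, and $\lambda=0$ otherwise.

Let $e=\mathbb E_Du-\mathbb E_{D_1}[wu]$. Since $|w|\le2\Lambda$,

$$\mathbb E\|\hat u-\mathbb E_Du\|\le\mathbb E\|e\|+2\Lambda/\sqrt m,\qquad\mathbb E\|\hat e-e\|\le3\Lambda/\sqrt m.$$

If $R<4\mathcal L$, then $w\equiv1$ and $\|e\|\le2\nu\le4\nu\sqrt{\mathcal L/R}$.

Suppose instead that $R\ge4\mathcal L$, so $\lambda\le1/2$. Put $\rho_\Lambda=\min\{\rho,\Lambda\}$. The measure $D-\rho_\Lambda D_1$ is nonnegative and has mass $\beta_\Lambda$. Hence

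$$\|e\|-2\|\hat e-e\|\le\mathbb E_D\zeta-\mathbb E_{D_1}[w\zeta]\le\beta_\Lambda+\mathbb E_{D_1}[(\rho_\Lambda-w)\zeta].\tag{9}$$

Let $\mu^\pm\in[0,\Lambda]$ be the positive and negative parts of $\rho_\Lambda-1$. Then $\mathbb E_{D_1}\mu^\pm\le\nu$, and

$$\rho_\Lambda-w=(\mu^+-w^+)-(\mu^--w^-).$$

Define $\Phi(\mu,s)=\mu\log(\mu/s)-\mu+s\ge0$. For $|t|\le1/2$, the inequality $\log(1+t)\ge t-t^2$ gives

$$\Phi(\mu,s(1+t))-\Phi(\mu,s)\le-(\mu-s)t+\mu t^2.$$

Capping the second argument at $\Lambda\ge\mu$ does not increase $\Phi$. Telescope over the $R$ audits, including a final virtual one, separately for each $z$ and each sign:

$$\pm\sum_k(\mu^\pm-w_k^\pm)\zeta_k\le\frac{\mu^\pm\log(\Lambda/\nu)+\nu}\lambda+\lambda R\mu^\pm.$$

Integrating against $D_1$ and adding the two signs gives a total of at most $4\nu\sqrt{\mathcal LR}$. Together with (9), this yields in both cases

$$\overline{\mathbb E}\|\hat u-\mathbb E_Du\|\le\beta_\Lambda+4\nu\sqrt{\mathcal L/R}+8\Lambda/\sqrt m.$$

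After projection the error is also at most $2$, so Lemma 6 applies. The argument used only $\mathrm{TV}(D,D_1)\le\nu$.

**Part (b).** We generate $H$ from $z$ by a rule common to all clients, and use windows of $\tau$ rounds with $S=S_0$.

Choose an event $E$ with $D(E)-D_1(E)=\nu$. Given $z$, draw $H$ from the $(\mathbb 1_E(z)-D_1(E))$-tilt, and use uniform background signs. Under $D_1$ the vector $H$ is uniform, so client 1 is blind everywhere. Under $D$ it is $\nu$-tilted. Lemma 10 and (7) give the term $\nu(\tau/T)^{3/2}$.

If $\beta_\infty>0$, choose $E'$ with $D_1(E')=0$ and $D(E')=\beta_\infty$. Take $H=\mathbb 1_{E'}(z)(1,\dots,1)$ and zero background. Client 1 is again blind, and $\theta=\beta_\infty$. This gives the term $\beta_\infty\tau/T$.

The first instance in the proof of Theorem 2 gives the term $1/T$. ∎

### A.4 Proofs of Proposition 4 and Corollary 5

**Proposition 4.** Let $z=(z_1,z_2)$ consist of two independent signs. For client $n$, the sign $z_n$ has mean $1/2$ and the other has mean $0$. Then $\pi(n\mid z)\ge1/4$ everywhere.

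Put $H_i=z_1$ on even segments and $H_i=z_2$ on odd segments, with zero background and $W=K+20000$. No stopping occurs, so the loss is affine in $H$. Thus $F_n$ equals the per-sample loss of the planted model in which client $n$ has the deterministic vector $\mathbb E_{D_n}H$.

In that model client 1 is blind on odd segments, client 2 is blind on even segments, and $\theta=1/4$. Let the clients alternate in windows of $\tau-1$ rounds, starting with client 1. This schedule satisfies Assumption 3 and is hiding with no exempt round. Lemma 10 with $S=\lceil T/(\tau-1)\rceil+1$ gives the claim. ∎

**Corollary 5.** In Theorem 3(a), client 1 can carry out a whole moving phase locally. An epoch then needs $O(1)$ communication rounds. We have $\beta_\Lambda=0$. Take $\tau=\lceil\sqrt R/\nu\rceil$, $T=2\tau R$ and

$$m\ge\tau^2\Lambda^2+\tau\sigma^2/(L\Delta)+\tau\sigma\sqrt{T/(L\Delta)}.$$

Then $\mathcal B(\delta)\lesssim L\Delta\nu\sqrt{\log(e\Lambda/\nu)}\,R^{-3/2}$, which proves the upper bound.

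For the lower bound, consider a protocol with $R$ communication rounds. We may assume $R\le Q$. Serialize each round into one window for client 1's local queries, followed by one for client 2's. Take $S=2R+2$ and uniform background signs.

Let the odd and even segments form two independent blocks of $H$. Client 1 has a uniform odd block and a $\frac12$-tilted even block. Client 2 has the reverse. The density ratio lies in $[1/3,3]$, and the schedule is hiding with no exempt round. By (7), $\theta\gtrsim K^{-1/2}$.

Apply Lemma 10 with $\Delta$ replaced by $\Delta'=\min\{\Delta,\sigma^2/(CL\log Q)\}$. By (8), the variance is at most $\sigma^2$. With probability at least $1/2$,

$$\|\nabla f(\hat x)\|^2\gtrsim\frac{L\Delta'}{(R\log Q)^{3/2}}.$$

For $Q=\mathrm{poly}(1/\varepsilon)$, the requirement $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ therefore forces $R=\tilde\Omega(\varepsilon^{-4/3})$. ∎
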